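\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Leb}{\mathsf{Leb}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\toto}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{Stationary points of stochastic convex problems,\\ one slice at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Areces, Duchi, and Sommers proved that the proximal map of a sampled
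  monotone operator sends a set of non-vanishing volume to approximately
  stationary points of the population operator. We give a short proof by
  induction on the dimension. Apart from Minty's theorem and the strong law
  of large numbers, its tools are the intermediate value theorem, Fubini's
  theorem, and Fatou's lemma. It needs no dimension theory, Hausdorff
  measures, smoothing, or concentration inequalities. The same argument
  makes the conclusion almost sure and removes the moment assumption.
\end{abstract}

\section{Introduction}

Suppose we want to minimize an average $F_P(x) = \E_P[\ell_Z(x)]$ of convex
losses over a closed convex set $X \subset \R^d$, given only a sample from
$P$. With $N_X$ the normal cone map, a point $x$ is
\emph{$\epsilon$-stationary} if
\[
  \dist\bigl(0, \partial F_P(x) + N_X(x)\bigr) \le \epsilon .
\]
Such points may form a null set, so landing near one is not enough. Proximal
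maps offer a way to land on one exactly.

\begin{example}
  \label{ex:crease}
  Let $X = \R^2$ and $F_P(x) = |x_2|$. For $\epsilon < 1$, the
  $\epsilon$-stationary points form the horizontal axis, and the proximal
  map of $F_P$ sends the whole strip $\{|u_2| \le 1\}$ onto this axis. To
  see why some of this area should survive sampling, restrict attention to
  a vertical line $x_1 = t$. There $F_P$ has a kink at $(t,0)$, and so does
  any convex function whose subdifferential at that one point is close to
  $\partial F_P(t,0)$. Each line thus contributes an interval of good
  inputs, and it remains to integrate over $t$.
\end{example}

Areces, Duchi, and Sommers~\cite[Thm.~1]{ADS} show that a set of good inputs
of non-vanishing volume survives sampling in general, even for monotone
operators that are not subdifferentials. We prove their theorem by iterating
the reasoning of Example~\ref{ex:crease}: we restrict to hyperplanes until
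the proximal map is constant on a ball, and then integrate.

\subsection{Problem framing and background}

\subsubsection{Monotone operators}

An operator $A : \R^d \toto \R^d$ has graph
$\gr A = \{(x,v) \mid v \in A(x)\}$ and range $\ran A = \bigcup_x A(x)$; its
values may be empty. It is \emph{monotone} if
$\langle v - v', x - x' \rangle \ge 0$ for all $(x,v), (x',v') \in \gr A$,
and \emph{maximal} if it has no proper monotone extension. We use two
textbook facts about a maximal monotone $A$~\cite[Ch.~12]{RW}: it has closed
graph and convex values, and $\ran(\Id + \lambda A) = \R^d$ for all
$\lambda > 0$ (Minty's theorem~\cite{Minty}). One maximal monotone operator
is the normal cone map of a nonempty closed convex set,
$N_X(x) = \{v \mid \langle v, y - x\rangle \le 0 \text{ for all } y \in X\}$
for $x \in X$, with $N_X(x) = \emptyset$ otherwise.

We call $T$ \emph{strongly monotone}, always with modulus one, if
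\begin{equation}
  \label{eq:strong}
  \langle u - u', x - x' \rangle \ge \|x - x'\|^2
  \quad \text{for all } (x,u), (x',u') \in \gr T .
\end{equation}
By Cauchy--Schwarz, $T^{-1}$ is then single-valued and $1$-Lipschitz on
$\ran T$. In particular, for monotone $A$ the proximal map
$\prox_A = (\Id + A)^{-1}$ is single-valued wherever it is defined. We write
$\ball$ for the closed Euclidean unit ball and $\Leb_d$ for Lebesgue measure
on $\R^d$. By convention, $\dist(u, \emptyset) = \infty$, and $\R^0$ is a
single point of measure one.

\subsubsection{Existing guarantees and their proofs}

Empirical subdifferentials converge uniformly when $F_P$ is
differentiable~\cite{SX}, but Tian and Royset~\cite{TR} show that this can
fail for Lipschitz convex losses. Their graphs do converge~\cite{DD}, which
locates points near the $\epsilon$-stationary set, though not necessarily in
it.

Two earlier arguments overcome this obstacle. The original proof~\cite{ADS}
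sorts the points $x$ by the dimension $k$ of the population operator's value
at $x$, and finds a $k$ for which they have positive $(d-k)$-dimensional
Hausdorff measure. It uses Va\u{\i}n\v{s}te\u{\i}n's theorem on
dimension-lowering maps, the countable sum theorem, the comparison of
topological dimension with Hausdorff measure, and Eilenberg's inequality,
along with estimates of Hausdorff distances between truncated random sets. In
a sequel~\cite{Tilts}, the same authors obtain a stationarity residual of
order $\sqrt{d/n}$ by random tilting, assuming uniformly bounded operators.
That proof smooths the operators and combines the area formula with a
Pfaffian expansion, Hoeffding decompositions, and the entropy method. Our
argument gives no such rate.

We keep three ideas from~\cite{ADS}: applying the population proximal map to
a small ball around a solution, observing that a simplex in one value of the
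operator survives sampling, and integrating a pointwise limit. What is new
is the induction in Proposition~\ref{prop:volume}, which makes it unnecessary
to decompose the graph. Slicing and integrating is itself a classical device.
It underlies Szpilrajn's comparison of dimension and
measure~\cite[Ch.~VII]{HW}, and Lemma~\ref{lem:slice} is an elementary
relative of Eilenberg's inequality~\cite[2.10.25]{Federer}. Our use of
selections is the easy half of the law of large numbers for random
sets~\cite{AV}.

\section{The main result}

Let $X \subset \R^d$ be closed and convex, let $A_z : \R^d \toto \R^d$ be
maximal monotone for each $z$, and let $Z_1, Z_2, \ldots$ be i.i.d.\ with law
$P$. As usual, $\gr A_z$ is taken to be measurable in $z$;
Appendix~\ref{sec:measurability} gives the definition and the routine checks.
The empirical operator is $A_{P_n} = \frac1n \sum_{i=1}^n A_{Z_i}$, and the
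population operator is the Aumann integral
\[
  A_P(x) = \bigl\{ \E_P[a(Z)] \bigm| a \text{ is integrable and }
  a(z) \in A_z(x) \text{ for $P$-almost all } z \bigr\}.
\]
The $\epsilon$-stationary set is
$S_P(\epsilon) = \{x \in X \mid \dist(0, A_P(x) + N_X(x)) \le \epsilon\}$.

\begin{assumption}
  \label{ass:main}
  The operator $A_P + N_X$ is maximal monotone, and
  $0 \in A_P(x^0) + N_X(x^0)$ for some point $x^0$.
\end{assumption}

\begin{theorem}
  \label{thm:main}
  Under Assumption~\ref{ass:main}, fix $b, \epsilon, \lambda > 0$, and set
  $B = x^0 + b\ball$ and $r = \min\{b, \lambda\epsilon\}$. There is a
  non-random $c > 0$ such that, for every closed convex $B' \supset B$ and
  every $\rho \ge r$, the sets
  \[
    G_n = \bigl\{ u \in x^0 + \rho\ball \bigm|
    \prox_{\lambda A_{P_n} + N_{X \cap B'}}(u) \in S_P(\epsilon) \cap B
    \bigr\}
  \]
  almost surely satisfy $\Leb_d(G_n) \ge c$ for all large $n$. In
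  particular, $\P(\Leb_d(G_n) \ge c) \to 1$.
\end{theorem}

\noindent
Membership in $G_n$ includes the assertion that the proximal map is defined
at $u$.

The last conclusion, with $\rho = 4\lambda\epsilon$, is Theorem~1
of~\cite{ADS}. That theorem also assumes that $X$ has interior, that $x^0$ is
the solution of least norm, and that the $A_z$ have a square-integrable
envelope on $B$. We need none of these conditions.

The theorem justifies random restarts: when $\Leb_d(G_n) \ge c$, the chance
that $m$ independent uniform points of $x^0 + \rho\ball$ all miss $G_n$ is at
most $(1 - c/\Leb_d(\rho\ball))^m$. The estimator of~\cite[Sec.~3]{ADS} adds
a preliminary estimate of $x^0$ and a validation sample. The deduction of its
consistency from the theorem, which does use second moments, is unchanged.

\subsection{Proof sketch}

The inputs that $\prox_A$ sends into a set $K$ form the range of the
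restriction of $\Id + A$ to $K$. We therefore bound the volume of the range
of a strongly monotone operator, in three steps.
\begin{enumerate}[label=(S.\arabic*),leftmargin=*]
\item \label{step:slice}
  Restricting such an operator to parallel hyperplanes gives strongly
  monotone operators on $\R^{d-1}$, its slices. The volume of its range is
  at least the integral of the volumes of their ranges.
\item \label{step:induct}
  If the range contains a ball, then either a single value of the operator
  contains that ball, or a whole interval of slices have ranges with
  interior. By induction, convex-valued pointwise approximations retain
  positive volume.
\item \label{step:local}
  For $K = S_P(\epsilon) \cap B$, Minty's theorem supplies the ball and the
  law of large numbers supplies the pointwise approximation.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Step~\ref{step:slice}: slices and their volumes}

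For $d \ge 1$, write $x = (t,y)$ and $u = (s,w)$ in $\R \times \R^{d-1}$. The
\emph{slice} of $T : \R^d \toto \R^d$ at $t$ is the operator
$T^t : \R^{d-1} \toto \R^{d-1}$ given by
\[
  T^t(y) = \{ w \mid (s,w) \in T(t,y) \text{ for some } s \in \R \}.
\]
Slicing preserves convexity of values and compactness of the graph. It also
preserves strong monotonicity: when $x$ and $x'$ have the same first
coordinate, the first coordinates of $u$ and $u'$ drop out
of~\eqref{eq:strong}.

\begin{lemma}
  \label{lem:slice}
  If $T$ is strongly monotone and has compact graph, then
  \[
    \Leb_d(\ran T) \ge \int_\R \Leb_{d-1}(\ran T^t)\, dt .
  \]
\end{lemma}
\begin{proof}
  The set $Q = \{(t,w) \mid w \in \ran T^t\}$ is a coordinate projection of
  $\gr T$, hence compact, and the integral equals $\Leb_d(Q)$. Let $h(u)$ be
  the first coordinate of $T^{-1}(u)$. For fixed $w$, the $1$-Lipschitz
  function $s \mapsto h(s,w)$ maps $\{s \mid (s,w) \in \ran T\}$ onto
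  $\{t \mid (t,w) \in Q\}$. The first of these sets thus has at least the
  length of the second. Integrate over $w$.
\end{proof}

\subsection{Step~\ref{step:induct}: volume survives pointwise approximation}

\begin{proposition}
  \label{prop:volume}
  Let $T : \R^d \toto \R^d$ be a non-random strongly monotone operator whose
  range has nonempty interior. Let $T_1, T_2, \ldots$ be random strongly
  monotone operators with convex values and compact graphs. Suppose that for
  each fixed $(x,u) \in \gr T$,
  \begin{equation}
    \label{eq:pointwise}
    \dist(u, T_n(x)) \to 0 \quad \text{almost surely},
  \end{equation}
  where the null set may depend on $(x,u)$. Then there is a non-random
  $c > 0$ such that $\liminf_n \Leb_d(\ran T_n) \ge c$ almost surely.
\end{proposition}

\begin{proof}
  We induct on $d$. If $d = 0$, then~\eqref{eq:pointwise} says that
  $\ran T_n$ is eventually nonempty, so $c = 1$ works. Let $d \ge 1$, and
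  fix an open ball $U \subset \ran T$.

  \medskip\noindent
  \emph{Case 1: $T^{-1}$ is constant on $U$.}
  Then $U \subset T(x)$ for a single point $x$. Choose affinely independent
  $u_0, \ldots, u_d \in U$. By~\eqref{eq:pointwise}, almost surely there are
  points $u_{j,n} \in T_n(x)$, defined for large $n$, with
  $u_{j,n} \to u_j$ for each $j$. The convex set $T_n(x) \subset \ran T_n$
  contains the simplex with vertices $u_{0,n}, \ldots, u_{d,n}$. Its volume
  tends to the volume $c > 0$ of the simplex with vertices
  $u_0, \ldots, u_d$.

  \medskip\noindent
  \emph{Case 2: $T^{-1}(u^-) \ne T^{-1}(u^+)$ for some $u^-, u^+ \in U$.}
  Applying one orthogonal change of coordinates to both $x$ and $u$, we may
  assume that $u^\pm = (s^\pm, w_0)$ with $s^- < s^+$. Let $h(u)$ again be
  the first coordinate of $T^{-1}(u)$. By~\eqref{eq:strong},
  \[
    (s^+ - s^-)\bigl(h(u^+) - h(u^-)\bigr)
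    \ge \|T^{-1}(u^+) - T^{-1}(u^-)\|^2 > 0 .
  \]
  Choose a compact interval $I \subset (h(u^-), h(u^+))$ of positive length.
  As $h$ is continuous, there is an open ball $W \subset \R^{d-1}$ around
  $w_0$ such that $[s^-, s^+] \times W \subset U$ and
  \[
    h(s^-, w) < t < h(s^+, w) \quad \text{for all } t \in I,\ w \in W .
  \]
  For such $t$ and $w$, the intermediate value theorem gives an $s$ with
  $h(s,w) = t$, which means that $(s,w) \in T(t,y)$ for some $y$. Therefore
  \[
    W \subset \ran T^t \quad \text{for every } t \in I .
  \]

  The slices inherit~\eqref{eq:pointwise}, because
  $\dist(w, T_n^t(y)) \le \dist((s,w), T_n(t,y))$. So for each $t \in I$ the
  induction hypothesis applies to $T^t$ and $T_n^t$, and shows that
  \[
    V(t) = \liminf_n \Leb_{d-1}(\ran T_n^t)
  \]
  is almost surely at least a positive constant depending on $t$. The Borel
  sets $I_k = \{t \in I \mid \P(V(t) \ge 1/k) = 1\}$, $k = 1, 2, \ldots$,
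  thus cover $I$. Fix $k$ with $\Leb_1(I_k) > 0$. By Fubini's theorem,
  almost surely $V(t) \ge 1/k$ for almost every $t \in I_k$.
  Lemma~\ref{lem:slice} and Fatou's lemma now give
  \[
    \liminf_n \Leb_d(\ran T_n) \ge \int_{I_k} V(t)\, dt
    \ge \frac{\Leb_1(I_k)}{k} > 0 \quad \text{almost surely}. \qedhere
  \]
\end{proof}

\subsection{Step~\ref{step:local}: restriction to the stationary set}

Write $A = A_P + N_X$, $D = x^0 + r\ball$, and $K = S_P(\epsilon) \cap B$.
The set $K$ is compact, as it is a projection of
$\gr A \cap (B \times \epsilon\ball)$. For $x \in K$, define
\begin{align*}
  T(x) &= \bigl(x + \lambda A(x)\bigr) \cap \interior D, \\
  T_n(x) &= \Bigl(x + \frac{\lambda}{n} \sum_{i=1}^n
  \bigl(A_{Z_i}(x) \cap n\ball\bigr) + N_X(x)\Bigr) \cap D,
\end{align*}
and let both be empty for $x \notin K$. These operators are strongly
monotone, and $T_n$ has convex values. The graph of $T_n$ is compact, being a
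projection of the closed and bounded set
\begin{equation}
  \label{eq:lift}
  \Bigl\{ (x, u, a_1, \ldots, a_n) \in K \times D \times (n\ball)^n \Bigm|
  a_i \in A_{Z_i}(x) \text{ for all } i,\
  u - x - \frac{\lambda}{n} \sum_{i=1}^n a_i \in N_X(x) \Bigr\}.
\end{equation}
Two hypotheses of Proposition~\ref{prop:volume} remain to be checked.

\medskip\noindent
\emph{The range of $T$ is $\interior D$.}
Let $u \in \interior D$. By Minty's theorem, $u = x + \lambda v$ for some
$(x,v) \in \gr A$. Since $0 \in A(x^0)$, monotonicity gives
$\langle v, x - x^0 \rangle \ge 0$, and so
\[
  \|x - x^0\|^2 + \lambda^2 \|v\|^2 \le \|u - x^0\|^2 < r^2 .
\]
Hence $\|x - x^0\| \le b$ and $\|v\| \le \epsilon$. Thus $x \in K$ and
$u \in T(x)$.

\medskip\noindent
\emph{The convergence~\eqref{eq:pointwise} holds.}
Fix $(x,u) \in \gr T$. Then $u = x + \lambda \E_P[a(Z)] + \nu$ for some
$\nu \in N_X(x)$ and some integrable selection $a(z) \in A_z(x)$. By the
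strong law of large numbers, almost surely
\[
  u_n := x + \frac{\lambda}{n} \sum_{i=1}^n a(Z_i) + \nu
  \longrightarrow u \in \interior D .
\]
Convergence of these averages forces $a(Z_n)/n \to 0$. For large $n$ we
therefore have both $\max_{i \le n} \|a(Z_i)\| \le n$ and $u_n \in D$, so
that $u_n \in T_n(x)$.

\medskip
Proposition~\ref{prop:volume} now gives a constant $c > 0$, independent of
$B'$ and $\rho$, such that $\liminf_n \Leb_d(\ran T_n) \ge 2c$ almost surely.
Finally, suppose $u \in T_n(x)$. Then $x \in K \subset X \cap B'$, so
$N_X(x) \subset N_{X \cap B'}(x)$ and
\[
  u \in x + \lambda A_{P_n}(x) + N_{X \cap B'}(x),
  \quad \text{that is,} \quad
  \prox_{\lambda A_{P_n} + N_{X \cap B'}}(u) = x \in K .
\]
As $u \in D \subset x^0 + \rho\ball$, this shows that
$\ran T_n \subset G_n$, and the theorem follows. \qed

\section{Discussion}

The sample enters the proof only through the law of large numbers for one
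fixed selection at a time. Convexity turns this pointwise information into
volume, and it cannot be dropped from Proposition~\ref{prop:volume}: consider
$T(0) = [0,1]$ and $T_n(0) = \{0, 1/n, \ldots, 1\}$, with all other values
empty. Nor can the ball in the range be replaced by a set of positive
measure.

\begin{example}
  Let $g$ be the Cantor function and $g_n$ its usual nondecreasing piecewise
  linear approximations. Let $T$ and $T_n$ be the restrictions of $\Id + g$
  and $\Id + g_n$ to the Cantor set. They are strongly monotone with compact
  graphs, and $T_n \to T$ uniformly. The map $\Id + g$ is a bijection from
  $[0,1]$ to $[0,2]$ that translates each deleted interval, so
  $\Leb_1(\ran T) = 1$. Each $\ran T_n$, however, is a Lipschitz image of a
  null set, and so is null.
\end{example}

This is why the induction passes an open ball to the slices, rather than a
lower bound on volume. As in~\cite{ADS}, the resulting constant $c$ depends on
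the problem and is not explicit. It would be interesting to know whether the
rate in~\cite{Tilts} has a comparably elementary proof.

\appendix

\section{Measurability}
\label{sec:measurability}

A closed set $C(\omega) \subset \R^m$ is \emph{measurable} in $\omega$, or
\emph{random}, if $\{\omega \mid C(\omega) \cap F \ne \emptyset\}$ is
measurable for every closed $F$, or equivalently for every open
$F$~\cite[Thm.~14.3]{RW}. An operator is random if its graph is. For $A_z$
this holds whenever $z \mapsto \prox_{A_z}(q)$ is measurable for each $q$,
because the points $(\prox_{A_z}(q), q - \prox_{A_z}(q))$,
$q \in \mathbb{Q}^d$, are dense in $\gr A_z$.

Finite products and intersections of random closed sets are
random~\cite[Prop.~14.11]{RW}, and by the definition so are continuous images
of random compact sets. Hence the set~\eqref{eq:lift} and its projection
$\gr T_n$ are random compact sets. Likewise, the range of a random operator
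with compact graph is a random compact set, as are the graphs of its slices
and the set $Q$ in Lemma~\ref{lem:slice}.

For a random closed set $C$, the function $\dist(q, C(\omega))$ is measurable
in $\omega$ and continuous in $q$, so $\{(\omega, q) \mid q \in C(\omega)\}$
is product measurable. By Tonelli's theorem, $\Leb_d(\ran T_n)$ is then a
random variable, and $\Leb_{d-1}(\ran T_n^t)$ is jointly measurable in
$(\omega, t)$. The same follows for $V(t)$, so the sets $I_k$ are Borel.

Lastly, replace $D$, $N_X$, and $n\ball$ in~\eqref{eq:lift} by
$x^0 + \rho\ball$, $N_{X \cap B'}$, and $j\ball$. The projections of these
sets onto the $u$-coordinates are random compact sets that increase to $G_n$
as $j \to \infty$. Thus $\Leb_d(G_n)$ is a random variable as well.

\end{document}
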